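# Near-Minimax Optimal Classification with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruned dyadic classification trees converge to the Bayes error at nearly the minimax rate $n^{-1/d}$ when the Bayes decision boundary satisfies a box-counting condition, however noisy the labels are. This is credited to their spatial adaptivity, which kernel methods are thought to lack. The best rate known for a support vector machine (SVM) under the same assumptions is about $n^{-1/(d+2)}$. We show that the ordinary hinge-loss SVM is spatially adaptive for suitable heavy-tailed kernels, fixed before any data are seen. With a kernel built from the dyadic partition, the SVM competes with every pruned tree under a spatially adaptive penalty. With a standard rational quadratic kernel, it competes with every classifier under a perimeter penalty. Both machines attain the rate $(\log n/n)^{1/d}$ for $d\ge3$, and $(\log n)^2/\sqrt n$ for $d=2$. The analysis rests on a maximum principle in place of the usual bound on the hinge risk. The dyadic machine can be trained exactly in $O(n\log n)$ operations.

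## 1 Introduction

Scott and Nowak [1] studied *dyadic classification trees* (DCTs) for distributions on $[0,1]^d$ with a bounded density and a Bayes decision boundary of box-counting dimension $d-1$. No classifier converges faster than $n^{-1/d}$ over this class [2,3], and DCTs pruned with a spatially adaptive penalty come within a logarithmic factor of that rate. Scott and Nowak also observed that polynomial kernels cannot match their trees, for want of spatial adaptivity, and they doubted that any other kernel could. The same view is common in regression, where kernel ridge regression and other linear estimators are provably suboptimal for spatially inhomogeneous functions [4,5].

The known SVM rates agree with this view. In the terminology of [7, Chapter 8], the class has margin-noise exponent $1$ and noise exponent $0$. For these exponents, the analysis of Gaussian kernels developed in [6–8] gives $n^{-1/(d+2)}$, up to lower-order factors. Faster rates have been obtained by changing the algorithm and adding assumptions, for instance by tuning a separate SVM on each cell of a partition [9], or by using an $\ell_1$ penalty [10]. Optimality results for unmodified kernel classifiers, such as [11], assume that the regression function is smooth. In the class of [1] it need not even be continuous.

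In this paper we ask whether the spatial adaptivity of a pruned DCT can be obtained from one fixed kernel, and we show that it can. We first turn the unpruned tree into a kernel, giving each cell a weight inversely proportional to the penalty that a pruning rule would charge for it. The SVM with this kernel satisfies an oracle inequality over all pruned trees, although it performs no pruning and its regularizer is quadratic.

We then show that the tree is not needed. For $d\ge3$, the SVM with the radial kernel

$$\left(1+\|x-x'\|^2/h^2\right)^{-(d-5/4)/2},\qquad h=(\log n/n)^{1/d},$$

and with cost parameter a small multiple of $1/\log n$, attains the rate $(\log n/n)^{1/d}$ of [1]. To our knowledge, these are the first near-minimax rates on this class for an SVM with a data-independent kernel.

The usual SVM analysis bounds the excess hinge risk and then applies Zhang's inequality [12]. That route is closed here, since the excess hinge risk of our dyadic machine decays at best logarithmically in the worst case. Zhang's inequality has been bypassed before under strong low-noise assumptions [13], but we make no assumption on the noise. Our tools come from potential theory. The reading of a kernel as a Green's function is classical [14], the dyadic kernel is the Green's function of an electrical network on a tree [15], and testing an equation against a truncation of its own solution is a standard device for obstacle problems [16]. What is new is their use to bound the classification error.

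## 2 Dyadic Trees and Support Vector Machines

Let $d\ge2$, let $X\in[0,1]^d$ have law $\mu$, let $Y\in\{-1,1\}$, and put $\eta(x)=\mathbf E\{Y\mid X=x\}$. A Bayes classifier is a map $\sigma^*:[0,1]^d\to\{-1,1\}$ with $\eta\sigma^*=|\eta|$. The error probability of a classifier $\sigma$ exceeds the Bayes error by

$$\mathcal R(\sigma)=\int_{\{\sigma\ne\sigma^*\}}|\eta|\,d\mu=\frac12\int\eta\,(\sigma^*-\sigma)\,d\mu. \tag{1}$$

For a real function $f$ we write $\mathcal R(f)$ for $\mathcal R(\operatorname{sgn}f)$, with $\operatorname{sgn}0=1$. Lebesgue measure is denoted by $\lambda$. We recall the class of distributions from [1].

**Definition 1** *Given $c_1,c_2>0$ and a dyadic integer $m_0$, the class $\mathcal F=\mathcal F(c_1,c_2,m_0)$ consists of the distributions with the following properties.*

**A1** (Bounded density): *$\mu\le c_1\lambda$.*

**A2** (Regularity): *For some Bayes classifier $\sigma^*$ and every dyadic $m\ge m_0$, the boundary of $\{\sigma^*=1\}$ relative to $[0,1]^d$ meets at most $c_2m^{d-1}$ of the closed grid cubes of side $1/m$.*

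Let $m=2^J$. The tree $T_0$ is obtained by halving the unit cube $dJ$ times, cycling through the coordinates, so its leaves are cubes of side $1/m$. We identify each node with its cell. We write $T\le T_0$ for a pruned subtree with arbitrary labels on its set of leaves $L(T)$.

Let $n_v$ be the number of training points in $v$. The pruning penalty of [1] involves a minimum over root fragments, but by the Cauchy–Schwarz inequality it is within a constant factor of

$$\sum_{v\in L(T)}\frac{\sqrt{n_v\log n}}{n}. \tag{2}$$

Deep leaves are cheap under (2), so the tree can refine near the decision boundary while averaging over large cells elsewhere. Additive penalties of this kind are developed in [3].

Given i.i.d. data $(X_i,Y_i)_{i\le n}$ and a positive semidefinite kernel $K$, the SVM without offset [7] is

$$\hat f=\operatorname*{arg\,min}_f\ \frac12\|f\|_K^2+\sum_{i=1}^n\bigl(1-Y_if(X_i)\bigr)_+, \tag{3}$$

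where $f$ ranges over the reproducing kernel Hilbert space of $K$. We absorb the cost parameter into $K$ as a scalar factor. The optimality conditions say that $\hat f=\sum_i\alpha_iY_iK(\cdot,X_i)$, where $0\le\alpha_i\le1$ and

$$\alpha_i>0\ \Rightarrow\ Y_i\hat f(X_i)\le1,\qquad\quad \alpha_i<1\ \Rightarrow\ Y_i\hat f(X_i)\ge1. \tag{4}$$

Our kernels decay like the $\beta$th inverse power of distance, with $d/2\le\beta<d$. Call $\beta$ *admissible* if $d\ge3$ and $d/2<\beta<d-1$, or if $d=2$ and $\beta=1$. Put

$$\ell_n=\begin{cases}\log n,&\beta>d/2,\\ (\log n)^2,&\beta=d/2,\end{cases}\qquad\quad r_n=\begin{cases}(\log n/n)^{1/d},&d\ge3,\\ (\log n)^2/\sqrt n,&d=2.\end{cases}$$

Throughout, $n$ is large. The letters $C,c$ denote positive constants depending only on $d,\beta,c_1$ and, where A2 is used, on $c_2,m_0$.

## 3 Spatial Adaptivity from a Fixed Kernel

Give each node $v$ of $T_0$ a weight $w_v>0$, and define the *dyadic kernel*

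$$K(x,x')=\sum_{v\,\ni\,x,\,x'}w_v. \tag{5}$$

Our first result is an index of resolvability bound for this kernel.

**Theorem 1** *Suppose that $m^d\le n$ and that, for every $x$,*

$$\max\bigl\{K(x,x),\ n\,\mathbf E\,K(x,X)^2\bigr\}\le\frac1{120\log n}. \tag{6}$$

*Then, with probability at least $1-4n^{-2}$,*

$$\mathcal R(\hat f)\le\min_{T\le T_0}\Bigl\{2\,\mathcal R(T)+\frac5n\sum_{v\in L(T)}\frac1{w_v}\Bigr\}. \tag{7}$$

The mechanism is as follows. If every $\alpha_i$ equalled one, $\hat f$ would be a vote among the labels, taken at all scales at once. Condition (6) keeps the random part of this vote uniformly smaller than the margin. Its systematic part can be very large, and in a linear rule a region of strong signal would then overwhelm its neighbors. The hinge loss prevents this by withdrawing votes wherever $\hat f$ reaches $\pm1$, which keeps $|\hat f|\le1$ everywhere. A cell $v$ can therefore overrule its surroundings as soon as its own net vote is of order $1/w_v$.

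We now choose the weights. Let $m$ be the largest dyadic integer for which $N=n/m^d$ is at least $\ell_n$, and set

$$w_v=\frac\theta N\bigl(m^d\lambda(v)\bigr)^{-\beta/d}. \tag{8}$$

**Theorem 2** *There is $\theta_0=\theta_0(d,\beta,c_1)\in(0,1]$ such that, for $0<\theta\le\theta_0$, the weights (8) satisfy (6) under A1. If $\beta$ is admissible, then*

$$\sup_{\mathcal F}\ \mathbf E\,\mathcal R(\hat f)\le C\,r_n/\theta.$$

The choice $\beta=d/2$ shows the link with pruning most clearly. In that case, under A1 alone, (7) gives

$$\mathcal R(\hat f)\le\min_{T\le T_0}\Bigl\{2\,\mathcal R(T)+\frac{C\log n}\theta\sum_{v\in L(T)}\sqrt{\lambda(v)/n}\Bigr\}.$$

This is the penalty (2), with $n\lambda(v)$ in place of $n_v$ and an extra factor of order $\sqrt{\log n}$.

## 4 The Same Rates for a Radial Kernel

In this section we replace the dyadic partition by Euclidean distance. Assume in addition that $\beta>d-2$, so that $\nu=d-\beta$ lies in $(0,2)$. Put $N=\ell_n$ and $h=(N/n)^{1/d}$, and consider the rational quadratic kernel

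$$K(x,x')=\frac\theta N\left(1+\frac{\|x-x'\|^2}{h^2}\right)^{-\beta/2}. \tag{9}$$

The choice $\beta=d-5/4$ is allowed and admissible for every $d\ge3$. For $d=2$ and $\beta=1$, (9) is the inverse multiquadric.

Let $Z$ have the density $\pi(z)\propto(1+\|z\|^2)^{-(d+\nu)/2}$ on $\mathbb R^d$. Extend each classifier $\sigma$ by zero outside the unit cube, and measure its complexity by its sensitivity to a random shift:

$$\Lambda_h(\sigma)=\mathbf E\int_{\mathbb R^d}|\sigma(x+hZ)-\sigma(x)|\,dx.$$

**Theorem 3** *There is $\theta_0=\theta_0(d,\beta,c_1)\in(0,1]$ such that the following holds for $0<\theta\le\theta_0$. Under A1, with probability at least $1-Cn^{-2}$, the SVM with kernel (9) satisfies*

$$\mathcal R(\hat f)\le C\inf_\sigma\bigl\{\mathcal R(\sigma)+\Lambda_h(\sigma)/\theta\bigr\}, \tag{10}$$

*where the infimum is over all measurable classifiers. If $\beta$ is admissible, then*

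$$\sup_{\mathcal F}\ \mathbf E\,\mathcal R(\hat f)\le C\,r_n/\theta.$$

When $\beta<d-1$ we have $\mathbf E\|Z\|<\infty$. Then $\Lambda_h(\sigma)\le Ch\,\mathrm{TV}(\sigma)$, where the total variation $\mathrm{TV}(\sigma)$ is at most $2d$ plus twice the perimeter of $\{\sigma=1\}$. So the SVM has the guarantee one would expect from a perimeter-penalized rule.

The two ends of the admissible range play different roles. The condition $\beta>d/2$ makes the noise collected from distant points summable. The condition $\beta<d-1$ makes the error caused by the decision boundary summable over distances from it.

## 5 The Role of the Hinge Loss

Two supplementary observations put these theorems in context. The first, in the spirit of the regression bounds in [4,5], confirms the doubt in [1] for the squared loss.

Call a rule *linear* if it has the form $\hat f(x)=\sum_ia_i(x)Y_i$, where the $a_i$ may depend on $X_1,\dots,X_n$ but not on the labels. This includes kernel ridge regression with any kernel and regularization parameter chosen without the labels.

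**Proposition 1** *If $c_1\ge1$ and $c_2\ge4d\,3^{d-1}$, then every linear rule has $\sup_{\mathcal F}\mathbf E\,\mathcal R(\hat f)\ge c\,n^{-1/(d+2)}$.*

The second shows that Theorem 2 cannot be derived from a bound on the hinge risk $\mathbf E(1-Yf(X))_+$.

**Proposition 2** *For the SVM of Theorem 2, the supremum over $\mathcal F$ of the expected excess hinge risk is at least $c\,\theta/\ell_n$.*

Thus the machine fits enough noise to spoil its hinge risk, but not enough to change its sign.

## 6 Efficient Algorithms

The radial machine is a standard quadratic program. The dyadic machine can be computed exactly by dynamic programming, passing piecewise linear messages along the tree in the manner of [17].

Write $v^-$ for the parent of $v$. For the kernel (5), $\|f\|_K^2$ is the minimum of $\sum_v(F(v)-F(v^-))^2/w_v$ over functions $F$ on the nodes that agree with $f$ on the leaves. Here $F(v^-)=0$ when $v$ is the root.

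Let $\phi_v(s)$ be the optimal value of the part of (3) lying below $v$, given $F(v)=s$. At a leaf, $\phi_v(s)=\sum_{X_i\in v}(1-Y_is)_+$. At an internal node,

$$\phi_v(s)=\sum_{u:\,u^-=v}\ \min_r\Bigl\{\phi_u(r)+\frac{(r-s)^2}{2w_u}\Bigr\}.$$

The graph of the subdifferential of $\phi_v$ is a monotone polygonal curve, with at most four vertices at a leaf. Minimizing over $r$ transforms the curve of $u$ by the shear $(r,q)\mapsto(r+w_uq,\,q)$. Adding the two children merges two sorted lists of vertices. A node above $k$ leaves therefore costs $O(k)$ operations.

The root value minimizes $\phi_{\rm root}(r)+r^2/(2w_{\rm root})$, and a downward pass recovers the other values. The total cost is $O(m^d\log m)=O(n)$, after the data have been placed in the leaves in $O(n\log n)$ operations.

## 7 Conclusions

Spatial adaptivity in classification does not require a data-dependent partition, bandwidth or kernel. With a suitable heavy-tailed kernel, the hinge loss supplies it. On the box-counting class this improves the known SVM rate from about $n^{-1/(d+2)}$ to within a logarithmic factor of the minimax rate, and for $d\ge3$ to exactly the rate proved for DCTs in [1].

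The remark about kernels in [1] also covered the rates of polynomial-decorated trees for Hölder-$\gamma$ boundaries. Our results settle the case $\gamma=1$ in every dimension, up to logarithms when $d=2$. In the plane they cover every $\gamma\ge1$, because there the rate in [1] does not depend on $\gamma$. We have not determined whether a fixed kernel can exploit $\gamma>1$ when $d\ge3$. Nor have we proved that the Gaussian kernel with the hinge loss is suboptimal.

## 8 Proofs

Both main proofs use the signed measures

$$\hat\rho=\sum_i\alpha_iY_i\delta_{X_i},\qquad \xi=\sum_iY_i\delta_{X_i}-n\eta\mu,$$

and their difference

$$\rho=\hat\rho-\xi=n\eta\mu-\sum_i(1-\alpha_i)Y_i\delta_{X_i}. \tag{11}$$

The measure $\xi$ is centered noise and does not involve the SVM solution. By (4), the last sum in (11) is supported on points where $Y_i\hat f(X_i)\ge1$.

Let $S$ be the odd, nondecreasing function that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\infty)$, and is linear in between.

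We begin with the dyadic kernel. A function $\psi$ on the nodes defines a function on the cube through its values at the leaves. Put $\nabla\psi(v)=\psi(v)-\psi(v^-)$, with $\psi(v^-)=0$ at the root. For a signed measure $\zeta$, let

$$V_\zeta(v)=\sum_{u\supseteq v}w_u\,\zeta(u).$$

Since $\psi(x)=\sum_{v\ni x}\nabla\psi(v)$ and $\nabla V_\zeta(v)=w_v\zeta(v)$, we have

$$\int\psi\,d\zeta=\sum_v\frac{\nabla\psi(v)\,\nabla V_\zeta(v)}{w_v}. \tag{12}$$

Write $F=V_{\hat\rho}$, $U=V_\xi$ and $G=V_\rho=F-U$. On the leaves, $F=\hat f$. Theorem 1 rests on the following deterministic lemma.

**Lemma 1** *(i) $|F|\le1$ at every node. (ii) If $|U|\le\frac14$ at every node, then for every node $A$ and every $s\in\{-1,1\}$,*

$$\int_A\eta\,\bigl(s-S(G)\bigr)\,d\mu\le\frac5{n\,w_A}.$$

*Proof.* (i) Apply (12) with $\zeta=\hat\rho$ and $\psi=(F-1)_+$. By (4), $\hat\rho$ has no positive atom where $\hat f>1$, so the left side is at most zero. On the right, $\nabla\psi\,\nabla F\ge(\nabla\psi)^2$ at every node. Hence $\nabla\psi\equiv0$, so $\psi\equiv0$ and $F\le1$. The lower bound is symmetric.

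(ii) Apply (12) with $\zeta=\rho$, taking $\psi(v)=s-S(G(v))$ for $v\subseteq A$ and $\psi(v)=0$ otherwise.

If $\alpha_i<1$, then $Y_iG(X_i)\ge\frac34$. Hence $S(G(X_i))=Y_i$ and $Y_i\psi(X_i)\le0$. By (11), the left side of (12) is therefore at least $n\int_A\eta\,(s-S(G))\,d\mu$.

On the right side, nodes not contained in $A$ contribute zero. Nodes strictly inside $A$ contribute at most zero, because $S$ is nondecreasing. Finally $|\psi|\le2$, and $|G|\le\frac54$ by (i), so the node $A$ contributes at most $2\cdot\frac52/w_A$. $\square$

To prove Theorem 1, let $\tau=1/(120\log n)$. For each node $v$, the variable $U(v)$ is the centered sum of the independent variables $Y_iK_v(X_i)$, where $K_v=\sum_{u\supseteq v}w_u\mathbf 1_u$. For any $x\in v$ we have $0\le K_v\le K(x,\cdot)\le K(x,x)$. By (6), the centered summands are bounded by $2\tau$ and their total variance is at most $\tau$. Bernstein's inequality gives

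$$\mathbf P\{|U(v)|>\tfrac14\}\le2\exp\Bigl(-\frac3{112\,\tau}\Bigr)\le2n^{-3}.$$

There are fewer than $2n$ nodes, so Lemma 1(ii) applies with probability at least $1-4n^{-2}$.

On that event, sum the lemma over the leaves $A$ of any $T\le T_0$, with $s$ the label of $A$. Together with (1), this gives

$$\int\eta\,\bigl(\sigma^*-S(G)\bigr)\,d\mu\le2\,\mathcal R(T)+\frac5n\sum_{A\in L(T)}\frac1{w_A}.$$

The integrand equals $|\eta|(1-\sigma^*S(G))$ and is nonnegative. Wherever $\operatorname{sgn}\hat f\ne\sigma^*$ we have $\sigma^*G\le\frac14$, so the integrand there is at least $|\eta|$. The left side is therefore at least $\mathcal R(\hat f)$. $\square$

### 8.1 Proof of Theorem 2

A node $k$ levels above the leaves has weight $(\theta/N)2^{-k\beta/d}$ and probability at most $c_12^kN/n$. If it is the smallest node containing both $x$ and $x'$, then summing a geometric series gives $K(x,x')\le C(\theta/N)2^{-k\beta/d}$. Hence $K(x,x)\le C\theta/\log n$, and

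$$n\,\mathbf E\,K(x,X)^2\le\frac{C\theta^2}N\sum_{k=0}^{dJ}2^{k(1-2\beta/d)}\le\frac{C\theta^2}{\log n}.$$

The last step uses $N\ge\ell_n$: the sum is bounded if $\beta>d/2$, and is $O(\log n)$ if $\beta=d/2$. So (6) holds for small $\theta$.

Now grow a tree $T^*\le T_0$ from the root, splitting a node whenever its closure meets the Bayes boundary, down to depth $dJ$. On a leaf whose closure misses the boundary, $\sigma^*$ is constant, and we use that label. The other leaves are labeled arbitrarily. By A1 and A2, $\mathcal R(T^*)\le c_1c_2/m$.

For $0\le j<J$, a leaf with depth in $(dj,d(j+1)]$ lies in a closed cube of side $2^{-j}$ that meets the boundary. There are at most $C2^{j(d-1)}$ such leaves, each of volume at most $2^{-jd}$. By (8),

$$\frac1n\sum_{v\in L(T^*)}\frac1{w_v}\le\frac C{\theta m^d}\sum_{j<J}2^{j(d-1)}(m2^{-j})^\beta=\frac C{\theta m}\sum_{j<J}(m2^{-j})^{\beta-(d-1)}.$$

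If $T^*$ consists of the root alone, the term $j=0$ already bounds its penalty.

If $d\ge3$ and $\beta$ is admissible, the last sum is bounded and $1/m\le C(\log n/n)^{1/d}$. If $d=2$ and $\beta=1$, the sum equals $J\le C\log n$ and $1/m\le C\log n/\sqrt n$. Since $\mathcal R\le1$, the exceptional event in Theorem 1 adds at most $4n^{-2}$ to the expectation. $\square$

### 8.2 Proof of Theorem 3

The fractional Laplacian takes the place of the tree. The kernel is only a smoothed version of its Green's function, and the main work is to show that the smoothing does no harm when $\theta$ is small. We decrease $\theta_0$ finitely many times below. The constants $C,c$ never depend on $\theta$.

**Preliminaries.** Dilate space by $1/h$. The data now lie in $\Omega=[0,1/h]^d$, and A1 becomes $\mu\le c_1h^d\lambda$, that is, $n\mu\le c_1N\lambda$. The letter $Q$ ranges over the unit cubes of the integer grid in $\mathbb R^d$. Put $k(x)=(1+\|x\|^2)^{-\beta/2}$ and $\kappa=\theta/N$, and define on all of $\mathbb R^d$

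$$f=\kappa\,k*\hat\rho,\qquad u=\kappa\,k*\xi,\qquad g=\kappa\,k*\rho=f-u.$$

Thus $f$ extends $\hat f$. All three functions are smooth and vanish at infinity, together with their derivatives.

We use the classical identity that, for $0<\beta<d$, the convolution $\|\cdot\|^{-\beta}*(1+\|\cdot\|^2)^{-(2d-\beta)/2}$ is a positive multiple of $k$ [18]. Equivalently, $(-\Delta)^{\nu/2}k$ is a positive multiple of $\pi$. We may therefore choose $a>0$ so that the operator

$$\mathcal L\phi(x)=\mathrm{p.v.}\!\int\bigl(\phi(x)-\phi(y)\bigr)\,j(x-y)\,dy,\qquad j(z)=a\|z\|^{-d-\nu},$$

satisfies $\mathcal Lk=\pi$. In particular, $\mathcal Lf=\kappa\,\pi*\hat\rho$ and $\mathcal Lg=\kappa\,\pi*\rho$.

If $\phi$ is bounded with two bounded derivatives, and $\psi$ is Lipschitz with compact support, then symmetrization gives

$$\int\psi\,\mathcal L\phi=\frac12\iint\bigl(\phi(x)-\phi(y)\bigr)\bigl(\psi(x)-\psi(y)\bigr)\,j(x-y)\,dx\,dy. \tag{13}$$

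If $\psi$ is also smooth, this equals $\int\phi\,\mathcal L\psi$. Since $\|z-y\|\le\|z-x\|+\sqrt d$ for $x,y\in Q$, we also have

$$\pi(z-x)\le C\int_Qj(z-y)\,dy\qquad(x\in Q,\ z\in\mathbb R^d). \tag{14}$$

**Step 1: the noise.** We claim that, with probability at least $1-Cn^{-2}$,

$$\text{every }Q\text{ contains at most }CN\text{ sample points},\qquad \|u\|_\infty\le\tfrac18. \tag{15}$$

Each count is binomial with mean at most $c_1N$. By Chernoff's bound it exceeds $(e^2c_1+3)N$ with probability at most $e^{-3N}\le n^{-3}$. At most $Cn$ cubes meet $\Omega$, which proves the first claim.

For fixed $x$, the value $u(x)$ is a sum of independent centered variables, each bounded by $2\theta/\log n$. Their total variance is at most

$$c_1\kappa^2N\int_\Omega k(x-y)^2\,dy\le\frac{C\theta^2}{\log n},$$

because the integral is at most $C$ if $\beta>d/2$, and at most $C\log n$ if $\beta=d/2$. Bernstein's inequality gives $\mathbf P\{|u(x)|>\frac1{16}\}\le2n^{-c/\theta}$.

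The measure $\kappa\xi$ has total variation at most $2\theta n$. Hence $u$ is $C\theta n$-Lipschitz and, since $\beta\ge1$, satisfies $|u|\le2\theta$ at distance more than $n$ from $\Omega$. The remaining region has a $(1/n)$-net of at most $Cn^{2d}$ points. For small $\theta$, a union bound over the net proves the second claim. We assume (15) from now on.

**Step 2: small oscillation.** Let $\phi$ be $f$ or $g$. Both $\hat\rho$ and $\rho$ have total variation at most $CN$ on each $Q$, and $\sum_Q\sup_{y\in Q}\pi(x-y)\le C$ uniformly in $x$. Therefore $\|\mathcal L\phi\|_\infty\le C\theta$.

The semigroup $e^{-t\mathcal L}$ is convolution with a symmetric stable density $p_t(x)=t^{-d/\nu}p_1(t^{-1/\nu}x)$ (see [19]), and $p_1$ has an integrable gradient. From $\phi-p_t*\phi=\int_0^tp_s*\mathcal L\phi\,ds$ we get

$$\|\phi-p_t*\phi\|_\infty\le Ct\theta,\qquad \|\nabla(p_t*\phi)\|_\infty\le Ct^{-1/\nu}\|\phi\|_\infty.$$

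Take $t=\theta^{-1/2}$. Since $\nu<2$, for small $\theta$ and every $Q$,

$$\sup_{x,y\in Q}|\phi(x)-\phi(y)|\le C\theta^{1/4}(1+\|\phi\|_\infty)\le\tfrac1{32}(1+\|\phi\|_\infty). \tag{16}$$

**Step 3: the maximum principle.** We claim that $M=\|f\|_\infty\le2$. Suppose not. By symmetry we may assume $f(x_0)=M>2$ for some $x_0$. Then

$$\mathcal Lf(x_0)=\int(M-f(y))\,j(x_0-y)\,dy$$

is finite and strictly positive.

Call $Q$ *low* if it contains a point where $f\le1$. By (16), throughout a low cube we have $f\le1+\frac{1+M}{32}\le M-\frac12$. By (4), all positive atoms of $\hat\rho$ lie in low cubes. Using (14) and (15),

$$\mathcal Lf(x_0)=\kappa\,\pi*\hat\rho(x_0)\le C\theta\sum_{Q\text{ low}}\int_Qj(x_0-y)\,dy\le2C\theta\,\mathcal Lf(x_0).$$

This is impossible for small $\theta$, which proves the claim.

It follows that $\|g\|_\infty\le3$, and by (16) that $g$ oscillates by at most $\frac18$ on each cube. Combining this with $\|u\|_\infty\le\frac18$,

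$$|g(y)-f(x)|\le\tfrac14\qquad\text{whenever }x,y\text{ lie in the same }Q. \tag{17}$$

**Step 4: the analogue of Lemma 1(ii).** Put $\psi=S(g)$. This function is Lipschitz, and it has compact support because $g$ vanishes at infinity. By (13),

$$D:=\int\psi\,\mathcal Lg=\frac12\iint e(x,y)\,j(x-y)\,dx\,dy<\infty,$$

where $e(x,y)=(g(x)-g(y))(\psi(x)-\psi(y))\ge0$.

Suppose $\alpha_i<1$, and let $Q_i$ be the cube containing $X_i$. By (4) and (17), $Y_ig\ge\frac34$ on $Q_i$, so $\psi=Y_i$ there. If $Y_i\psi(y)<1$, then $Y_ig(y)<\frac12$. Hence

$$e(x,y)\ge\tfrac14\bigl(1-Y_i\psi(y)\bigr)\qquad(x\in Q_i,\ y\in\mathbb R^d).$$

With (14), this yields

$$\pi*(1-Y_i\psi)(X_i)\le C\int_{Q_i}\int_{\mathbb R^d}e(x,y)\,j(x-y)\,dy\,dx.$$

Each cube contains at most $CN$ sample points. So, for small $\theta$,

$$\kappa\sum_i(1-\alpha_i)\,\pi*(1-Y_i\psi)(X_i)\le C\theta D\le D. \tag{18}$$

Now let $\chi$ be smooth and compactly supported, with $|\chi|\le1$. By (11), (13) and (18),

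$$\begin{aligned}
\int g\,\mathcal L\chi-D&=\int(\chi-\psi)\,\mathcal Lg=\kappa\int\pi*(\chi-\psi)\,d\rho\\
&=\kappa n\int\eta\,\bigl[\pi*(\chi-\psi)\bigr]\,d\mu-\kappa\sum_i(1-\alpha_i)\,\pi*(Y_i\chi-Y_i\psi)(X_i)\\
&\ge\kappa n\int\eta\,\bigl[\pi*(\chi-\psi)\bigr]\,d\mu-D.
\end{aligned}$$

The energy $D$ cancels. Since $\kappa n=\theta h^{-d}$ and $\|g\|_\infty\le3$,

$$\int\eta\,\bigl[\pi*(\chi-\psi)\bigr]\,d\mu\le\frac{3h^d}\theta\,\|\mathcal L\chi\|_1. \tag{19}$$

**Step 5: the oracle inequality.** Let $\sigma$ be any classifier, and put $\omega(z)=\|\sigma(\cdot+z)-\sigma\|_1$ in the dilated coordinates. Then $\Lambda_h(\sigma)=h^d\int\omega\,\pi$.

Fix a smooth probability density $\varphi$ supported in the unit ball, and take $\chi=\varphi*\sigma$. We have $\pi*\varphi\le C\pi$, $|\mathcal L\varphi|\le C\pi$ and $\int\mathcal L\varphi=0$. Hence

$$\|\sigma-\pi*\chi\|_1\le\int\omega\,(\pi*\varphi)\le C\int\omega\,\pi,\qquad \|\mathcal L\chi\|_1\le\int\omega\,|\mathcal L\varphi|\le C\int\omega\,\pi.$$

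Write $\sigma^*-\pi*\psi=(\sigma^*-\sigma)+(\sigma-\pi*\chi)+\pi*(\chi-\psi)$, and apply (1), A1 and (19) to the three terms in turn. This gives

$$\int\eta\,(\sigma^*-\pi*\psi)\,d\mu\le2\,\mathcal R(\sigma)+C\Lambda_h(\sigma)/\theta.$$

The integrand at $x$ equals

$$|\eta(x)|\int\pi(x-y)\bigl(1-\sigma^*(x)\psi(y)\bigr)\,dy\ \ge\ 0.$$

If $\operatorname{sgn}f(x)\ne\sigma^*(x)$, then (17) shows that $\sigma^*(x)\psi\le0$ on the whole cube containing $x$. The integrand is then at least $c|\eta(x)|$. So the integral is at least $c\,\mathcal R(\hat f)$, which proves (10).

**Step 6: the rate.** Return to the original coordinates and take $\sigma=\sigma^*$. For $0<\|z\|\le1/m_0$, choose a dyadic $m\ge m_0$ with $\frac1{2m}<\|z\|\le\frac1m$. If $\sigma^*(x+z)\ne\sigma^*(x)$, the segment from $x$ to $x+z$ meets either the Bayes boundary or the boundary of the unit cube. By A2, $x$ is then within $1/m$ of one of at most $Cm^{d-1}$ grid cubes. Consequently, for all $z$,

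$$\|\sigma^*(\cdot+z)-\sigma^*\|_1\le C\min\{\|z\|,1\}.$$

Thus $\Lambda_h(\sigma^*)\le C\,\mathbf E\min\{h\|Z\|,1\}$. This is $O(h)$ if $\nu>1$, and $O(h\log(1/h))$ if $\nu=1$. For admissible $\beta$ it is $O(r_n)$. The failure of (15) adds at most $Cn^{-2}$ to the expectation. $\square$

### 8.3 Proof of Proposition 1

Let $\mu$ be uniform, and let $m$ be dyadic with $n^{1/(d+2)}\le m<2n^{1/(d+2)}$. Draw an independent uniform test point $x$, and put $\mathbf a=(a_i(x))_{i\le n}$ and $W=\sum_ia_i(x)$. Let $B$ be the event $|W|\le512m\|\mathbf a\|$. It depends only on $x,X_1,\dots,X_n$, and we condition on these variables when computing error probabilities.

*Case 1: $\mathbf P(B)\ge\frac12$.* Take $\eta\equiv-t$ with $0<t\le\frac12$. The centered sum $V=\sum_ia_i(Y_i+t)$ satisfies $\mathbf EV^2\ge\frac34\|\mathbf a\|^2$ and $\mathbf EV^4\le19\|\mathbf a\|^4$. By Hölder's inequality, $\mathbf EV_+=\frac12\mathbf E|V|\ge c\|\mathbf a\|$. The Paley–Zygmund inequality then gives an absolute constant $c_0\in(0,1)$ with $\mathbf P\{V\ge c_0\|\mathbf a\|\}\ge c_0$.

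Choose $t=c_0/(512m)$. On $B$, the value $\hat f(x)=V-tW$ is nonnegative with probability at least $c_0$. Hence $\mathbf E\,\mathcal R(\hat f)\ge c_0t/2\ge c/m$.

*Case 2: $\mathbf P(B)<\frac12$.* Let $Q$ be the grid cube of side $1/m$ containing $x$. Since $n/m^d\le m^2$, Markov's inequality shows that, with probability at least $\frac14$, the event $B$ fails and $Q$ holds at most $4m^2$ sample points. Call this event $B'$.

Choose the distribution at random as follows. Pick one of the $m$ horizontal layers of grid cubes uniformly. Let $\sigma$ take independent fair signs on its cubes, and equal $1$ elsewhere. Put $\eta=\sigma/2+s$, with $s$ independent and uniform on $[-\frac14,\frac14]$. Then $\sigma$ is the Bayes classifier and $|\eta|\ge\frac14$.

This distribution satisfies A2. At a resolution $m'\le m$, the boundary meets at most $3(m')^{d-1}$ cubes. For $m'>m$, it lies in at most $2dm^{d-1}$ faces, each of which meets at most $2(3m'/m)^{d-1}$ cubes.

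Suppose that $B'$ holds, and condition on $x$ lying in the chosen layer, which has probability $1/m$. Write $\hat f(x)=sW+b+R$, where

$$b=\frac12\sum_{X_i\notin Q}a_i\sigma(X_i),\qquad R=\frac{\sigma(x)}2\sum_{X_i\in Q}a_i+\sum_ia_i\bigl(Y_i-\eta(X_i)\bigr).$$

By the Cauchy–Schwarz inequality, $\mathbf E|R|\le2m\|\mathbf a\|$, so $\mathbf P\{|R|\ge16m\|\mathbf a\|\}\le\frac18$. Since $s$ has density $2$,

$$\mathbf P\{|sW+b|\le16m\|\mathbf a\|\}\le64m\|\mathbf a\|/|W|\le\tfrac18.$$

So $\operatorname{sgn}\hat f(x)=\operatorname{sgn}(sW+b)$ with probability at least $\frac34$. The latter sign is independent of the fair sign $\sigma(x)$, so the rule disagrees with $\sigma(x)$ with probability at least $\frac14$. The excess risk, averaged over the random distribution, is therefore at least $1/(64m)$. $\square$

### 8.4 Proof of Proposition 2

Let $\mu$ be uniform and $\eta\equiv N^{-1/2}$. Since $|\hat f|\le1$ by Lemma 1(i), the excess hinge risk equals $N^{-1/2}\int(1-\hat f)\,d\lambda$.

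The sum of the labels in a leaf $v$ has mean $\sqrt N$ and variance asymptotic to $N$. By the central limit theorem, it is at most $-\sqrt N$ with probability at least $c$. On this event there are two possibilities. Either $F(v)=-1$, or by (4) every negative point in $v$ has $\alpha_i=1$. In the second case $\hat\rho(v)\le-\sqrt N$, and so

$$F(v)=F(v^-)+\frac\theta N\,\hat\rho(v)\le1-\frac\theta{\sqrt N}.$$

In both cases $1-\hat f\ge\theta/\sqrt N$ on $v$. The expected excess hinge risk is thus at least $c\theta/N$, and $N<2^d\ell_n$. $\square$

## References

[1] C. Scott and R. Nowak, "Near-minimax optimal classification with dyadic classification trees," in *Advances in Neural Information Processing Systems 16*, 2003.

[2] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Annals of Statistics*, vol. 27, pp. 1808–1829, 1999.

[3] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Transactions on Information Theory*, vol. 52, pp. 1335–1353, 2006.

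[4] D. Donoho and I. Johnstone, "Minimax estimation via wavelet shrinkage," *Annals of Statistics*, vol. 26, pp. 879–921, 1998.

[5] M. Imaizumi and K. Fukumizu, "Deep neural networks learn non-smooth functions effectively," in *Proceedings of AISTATS*, 2019.

[6] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Annals of Statistics*, vol. 35, pp. 575–607, 2007.

[7] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

[8] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Annals of Statistics*, vol. 49, 2021, arXiv:2003.06202.

[9] I. Blaschzyk and I. Steinwart, "Improved classification rates for localized SVMs," *Journal of Machine Learning Research*, vol. 23, 2022, arXiv:1905.01502.

[10] B. Tarigan and S. van de Geer, "Classifiers of support vector machine type with $\ell_1$ complexity regularization," *Bernoulli*, vol. 12, pp. 1045–1076, 2006.

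[11] J. Lai, Z. Li, D. Huang, and Q. Lin, "The optimality of kernel classifiers in Sobolev space," 2024, arXiv:2402.01148.

[12] T. Zhang, "Statistical behavior and consistency of classification methods based on convex risk minimization," *Annals of Statistics*, vol. 32, pp. 56–85, 2004.

[13] V. Cabannes and S. Vigogna, "A case of exponential convergence rates for SVM," in *Proceedings of AISTATS*, 2023.

[14] A. Smola, B. Schölkopf, and K.-R. Müller, "The connection between regularization operators and support vector kernels," *Neural Networks*, vol. 11, pp. 637–649, 1998.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[16] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[17] V. Kolmogorov, T. Pock, and M. Rolinek, "Total variation on a tree," *SIAM Journal on Imaging Sciences*, vol. 9, pp. 605–636, 2016.

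[18] E. H. Lieb, "Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities," *Annals of Mathematics*, vol. 118, pp. 349–374, 1983.

[19] M. Kwaśnicki, "Ten equivalent definitions of the fractional Laplace operator," *Fractional Calculus and Applied Analysis*, vol. 20, pp. 7–51, 2017.
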